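# Anytime Plug-and-Play Driving on Multi-Lane Roads: The Optimal Communication Range Has Speed Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers that stay safe while agents join and leave at will usually keep every agent able to stop inside its communication range. The range then grows with the square of the top speed $V$. We determine the growth that is actually required on a straight road with $m$ lanes. The vehicles are cooperative, disc-shaped double integrators, and they may join at any speed up to $V$ wherever they have no neighbor. On one lane, the range must be quadratic. For every fixed $m\ge2$, the optimal range is $V^{3/2+o(1)}$. With a limit on lateral speed and the entry lane chosen by the controller, it is $(V/m)^{3/2+o(1)}$ uniformly in $m$. The lower bound holds even for centralized control. The upper bound is attained for any number of vehicles by a deterministic protocol that uses a common clock, exact states and one reliable exchange per sampling step. Its constants and computations are large, and it keeps vehicles of similar speed far apart. Some restriction of this last kind is unavoidable: if platoons of fixed spacing may join, every fixed road needs a quadratic range.

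## I. Introduction

A vehicle that hears only nearby vehicles must be ready for whatever enters its range next. Bodmer, Saccani, Zeilinger and Carron [1] achieve this with contracts. Cells separate the current neighbors, and safety envelopes keep each plan inside an awareness set of about half the communication range. Since each plan ends at rest, a vehicle with speed $V$ and acceleration bound $a$ needs a range of order $V^2/a$. The authors identify the resulting conservatism as a limitation. How much of it is forced by local communication?

Two vehicles of diameter $\epsilon$ do not have to brake. They can change lanes in a time $\tau$ of order $\sqrt{\epsilon/a}$, for which a range of order $V\tau$ suffices. Three vehicles on two lanes, however, cannot all pass each other at once. Delaying one pass by $\tau$ requires a displacement of order $V\tau$. This takes a time of order $\sqrt{V\tau/a}$, so the range must be of order at least $V^{3/2}$.

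We show that larger fleets do not raise this exponent. There are two difficulties. First, a vehicle may pass very many others while it makes one such displacement, so repairing one conflict disturbs many passes. Second, groups that have never communicated can arrive in the worst possible alignment.

#### Contributions

Let $\Lambda=V/(2m\sqrt{a\epsilon})\ge1$. For the model of Section II we prove three results.

1. For $m\ge2$ and every $\eta>0$, a range of $C_\eta\,\epsilon\Lambda^{3/2+\eta}$ suffices for any number of vehicles, including oncoming traffic (Theorem 1). Passing changes a vehicle's speed by only $o(V)$.
2. For $m\ge2$, no controller is safe with a range below $\epsilon\Lambda^{3/2}/4$. For $m=1$, the optimal range is $V^2/a$ up to an additive $\epsilon$ (Theorem 2).
3. If platoons of fixed spacing may join, a range of order $V^2/a$ is necessary on every fixed road (Proposition 4).

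Thus a second lane lowers the exponent from $2$ to $3/2$, and no fixed number of further lanes lowers it again.

#### Related works

Predictive control with limited range and changing topology was studied in [2] and made non-iterative in [1]. The R3R framework [3] confines each committed trajectory to a ball of about a third of the range. The communication-free scheme of [4] uses a sensing range of twice the extent of a safe set that contains a stopping maneuver. Under an acceleration bound, the ranges in [1], [3] and [4] are all quadratic in $V$.

The benefit of swerving is known for one robot facing an obstacle [5] and for following distances on roads [6]. Those works do not determine the range needed by an arbitrary fleet, and we know of no earlier result that does so for a multi-lane road.

Several of our tools are borrowed. The nominal motion follows an exclusion rule, as in lattice gases [7]. We use random subsampling in the manner of Clarkson and Shor [8], a moment estimate of the kind surveyed in [9], and layered peeling as in [10]. Fixing random choices one color class at a time follows Fischer and Ghaffari [11]. The versions needed here are proved below.

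#### Notation

We write $\Delta$ for the difference of a quantity between two agents and $\mathbf 1[\cdot]$ for an indicator. The construction has two integer parameters, $K$ and $B$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $K$. We assume throughout that $B$ is large in terms of $K$, and set $L=\ln B$.

## II. Problem Description

### A. System setup

Agent $i$ is a disc of diameter $\epsilon$ with center $p_i=(x_i,y_i)$. It is a double integrator in continuous time, subject to

$$\|\ddot p_i\|\le a,\qquad 0\le y_i\le w,\qquad |\dot y_i|\le\sqrt{a\epsilon}. \tag{1}$$

The road has $m=\lfloor w/\epsilon\rfloor+1$ lanes, although agents are not tied to lane centers. Any two agents on the road must satisfy

$$\|p_i(t)-p_j(t)\|\ge\epsilon\quad\text{at all times}. \tag{2}$$

### B. Communication

Two agents are *neighbors* when $|x_i-x_j|\le r$. Neighbors exchange messages of unrestricted size without loss or delay. Agents have distinct labels, know their own states exactly, and share a clock and a road coordinate.

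**Assumption 1.** The road is initially empty. A finite but arbitrary number of agents join and leave it at arbitrary times. An agent may join with any longitudinal position and any longitudinal velocity in $[-V,V]$, provided that it has no neighbor at that moment. The controller chooses its initial lateral position. An agent that leaves is removed from the road, and counts as a new agent if it returns.

A sequence of such events is a *scenario*. It may be chosen with full knowledge of the controller, and no event requires approval.

### C. Problem formulation

A *protocol* is a causal control law based on an agent's own data and the messages it receives. It is *safe* if (1) and (2) hold in every scenario.

**Problem 1.** Determine the infimum $r^*$ of the ranges for which a safe protocol exists.

## III. Anytime Plug-and-Play Passing

Our protocol puts the faster agent on the left in every pass. This works provided that no agent has to pass and be passed at nearly the same time. Most of the construction serves to exclude such triples by small longitudinal offsets.

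Let $m\ge2$ and $\Lambda\ge1$. Choose units with $\epsilon=1$ and $a=9$, so that $V=6m\Lambda$. Messages are exchanged at integer times, called *instants*. Fix $K\ge1$ and take $B$ large, with

$$U:=B^{4K+2}\ge1000\Lambda .$$

For $0\le k\le K$ define

$$T_k=B^{2K+2+k},\qquad U_k=U/B^k,\qquad \rho_k=T_k^2,$$

and set

$$T=T_0,\qquad H=T_K=U_K,\qquad R=H^2=U_kT_k,\qquad r=B^2R. \tag{3}$$

Agents with relative speed $U_k$ see each other for a time of at least $T_k$. In that time they can shift by a distance of order $\rho_k$.

### A. Contract ingredients

#### 1) Offsets and nominal trajectories

Let $\beta$ be the quadratic B-spline. It equals $(s+1)^2/2$ on $[-1,0]$, $3/4-(s-1/2)^2$ on $[0,1]$, and $(2-s)^2/2$ on $[1,2]$, and it vanishes elsewhere. Let $\theta=1/(100(K+1))$.

**Definition 1.** A *level-$k$ offset* is a function

$$o(t)=\sum_{e\in\mathbb Z}\xi_e\,\beta(t/T_k-e),\qquad \xi_e\in\Omega_k:=\mathbb Z\cap[0,\theta\rho_k].$$

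The interval $[eT_k,(e+1)T_k]$ is *epoch* $e$ of level $k$.

On epoch $e$ the offset depends only on $\xi_{e-1},\xi_e,\xi_{e+1}$, and the *middle coefficient* $\xi_e$ has weight at least $1/2$. Also $0\le o\le\theta\rho_k$, $|\dot o|\le\theta T_k$ and $|\ddot o|\le2\theta$.

Agent $i$ has a *nominal trajectory* $z_i$ with $|\ddot z_i|\le1/2$, and one offset $o_i^k$ per level. We extend $z_i$ at constant velocity to times before the agent joins. Put

$$x_i^k=z_i+\sum_{l>k}o_i^l,\qquad x_i=x_i^0+o_i^0 .$$

For any choice of coefficients,

$$0\le x_i-z_i\le R/100,\qquad |\dot x_i-\dot z_i|\le H/100,\qquad |\ddot x_i|\le1. \tag{4}$$

An agent uses zero for every choice that was due before it joined. Ties are broken lexicographically. If a rule had no solution, zeros would be used, but we show that this never happens.

Decisions are never revised. Hence a property of trajectories that holds in every scenario also holds for the committed plans of the agents currently present: continue the scenario with no further arrivals or departures. We call this the *continuation argument*.

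**Lemma 1.** Let $c=O(1)$ and $0\le k\le K$. Suppose two nominal trajectories satisfy $|\Delta z(t)|\le cBR$ and $|\Delta\dot z(t)|\le cBU_k$. If both agents are present at some time in $[t-cT_k,t+cT_k]$, then they are neighbors at that time, and both joined before $t-cT_k$.

See Appendix A for the proof.

A *site* $(X,Y)\in\mathbb Z^2$ represents the nominal state $(z,\dot z)=(XR/4,\,YH/2)$. *Period* $e$ is $[eH,(e+1)H]$. One period of acceleration $\sigma/2$, with $\sigma\in\{-1,0,1\}$, takes the site $(X,Y)$ to $(X+2Y+\sigma,\,Y+\sigma)$.

**Rule 1 (nominal motion).** A new agent coasts until the first multiple $e_0H$ of $H$ at or after its arrival. Let $(d_0,d_1)$ be its state minus that of the nearest site. In the next two periods it uses the accelerations

$$-d_0/H^2-3d_1/(2H)\qquad\text{and}\qquad d_0/H^2+d_1/(2H).$$

These have magnitude at most $1/2$ and bring it to a site at time $(e_0+2)H$.

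At each time $eH$, every present agent therefore has a site $(X,Y)$ for time $(e+2)H$. It requests a value $\sigma$ for period $e+2$, according to its own objective. A request $\sigma=\pm1$ is replaced by $0$ only in two cases:

- it would take $|\dot z_i|$ above $V+H/2$;
- another agent holds the site $(X-\sigma,Y+\sigma)$ or $(X-2\sigma,Y+2\sigma)$.

Coasting is thus always allowed. Only an agent with similar position and velocity can block a change of speed.

**Proposition 1.** Rule 1 uses only data from neighbors. It ensures $|\dot z_i|\le V+H/2$, and any two present agents satisfy

$$|\Delta z|>R/16\quad\text{or}\quad|\Delta\dot z|>H/8. \tag{5}$$

This is also proved in Appendix A. By (4) and (5), for any offsets,

$$|\Delta x|\le4U\ \Longrightarrow\ |\Delta\dot x|>H/10. \tag{6}$$

#### 2) Exposure contracts

*Window* $n$ is $[nT,(n+1)T]$, and its instants are $nT,\dots,(n+1)T-1$. A *curve* is a polynomial $f$ of degree at most two with $|\ddot f|\le1$. On each window, $x_i$ and all $x_i^k$ are curves.

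**Definition 2.** Curves $f,f'$ are *engaged* at $t$ if

$$|\dot f(t)-\dot f'(t)|\le U\quad\text{and}\quad|f(t)-f'(t)|\le4\,|\dot f(t)-\dot f'(t)|.$$

Two agents are engaged when their curves $x_i,x_j$ are.

A group must prepare for traffic that it cannot yet see. We model that traffic by arbitrary families of curves that are not too crowded.

**Definition 3.** Fix a window. A finite indexed family $F$ of curves is *$k$-sparse* if both of the following hold.

- Any two members are engaged at no more than 17 instants.
- For $k\le l\le K$ and each instant, every interval of length $2\rho_l$ contains the values of at most $3^kL^2B^{l-k}$ members.

For curves $g,f,f'$, let $u(t)=\min\{|\dot g-\dot f|,|\dot g-\dot f'|\}(t)$ and

$$\omega_k(g;f,f')=\sum_t\min\Big\{1,\frac{\lceil u(t)\rceil+T_k}{U}\Big\}. \tag{7}$$

The sum runs over the instants at which $f$ and $f'$ are engaged and both lie within $\rho_k$ of $g$. The *exposure* $M_k(g;F)$ is the sum of $\omega_k(g;f,f')$ over all unordered pairs in $F$.

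Exposure counts the passes that occur near $g$. Each pass is weighted by the length of the set of shifts of $g$ that could turn it into a triple.

A *$k$-cluster* of window $n$ consists of the agents present at $nT$ whose nominal states at $nT$ lie in one half-open box of the grid with mesh $R\times U_k$. A $(k-1)$-cluster is a union of $B$ $k$-clusters. By (5), a $k$-cluster has at most $128B^{K-k}$ members.

**Definition 4.** A $k$-cluster $A$ *fulfills its contract* if, with constants depending only on $K$:

**(a)** at each instant, every interval of length $2\rho_k$ contains $O(L)$ of the points $x_i^k(t)$, $i\in A$;

**(b)** every $k$-sparse family $F$ satisfies

$$\sum_{i\in A}\min\{1,M_k(x_i^k;F)\}\lesssim L^{2(K-k)}\,|F|. \tag{8}$$

The essential point is that (8) is linear in $|F|$, although $F$ can produce quadratically many passes.

Level $k\ge1$ transfers the contract from $k$-clusters to $(k-1)$-clusters. A *test* on a window is a function $\phi$ of a curve, of one of two kinds:

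- $\phi(g)=\mathbf 1[g(t)\in J]$, for an instant $t$ and an interval $J$ of length $2\rho_{k-1}$. Its *cost* is $1$.
- $\phi(g)=\min\{1,M_{k-1}(g;F)\}$, for a family with $1\le|F|\le128B^K$. Its cost is $|F|$.

For a window in epoch $e$ of level $k$, let $\phi_i^{(2)}=\phi(x_i^{k-1})$. Let $\phi_i^{(1)}$ be its average over the level-$k$ coefficient of index $e+1$. Let $\phi_i^{(0)}$ be its average over the coefficients of indices $e$ and $e+1$. All averages are uniform on $\Omega_k$.

**Rule 2 (levels $1\le k\le K$).** At time $(e-2)T_k$, divide the present agents into *teams* by their nominal states, using the grid with mesh $BR\times U_{k-1}$. Each team chooses its coefficients of index $e$ so that

$$\sum_{i\in A'}\phi_i^{(s)}\le2\sum_{i\in A'}\phi_i^{(s-1)}+C_1L\,\mathrm{cost}(\phi). \tag{9}$$

This is required with $s=1$ on every window of epoch $e$, and with $s=2$ on every window of epoch $e-1$. It must hold for every test and every set $A'$ consisting of the team members whose plans put them in one $(k-1)$-cluster of that window. The constant $C_1$ depends only on $K$.

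**Proposition 2.** For a suitable $C_1$, Rule 2 always has a solution. In every scenario, every cluster of every level fulfills its contract.

Appendix C contains the proof.

### B. Local formulation and theoretical analysis

Level $0$ uses the contracts to remove all triples. Two agents are *close* for window $n$ if $|\Delta z|\le3R$ and $|\Delta\dot z|\le2U$ at time $nT$. By (4), agents that are engaged during the window are close.

Let $\tilde x_j$ be $x_j^0$ plus a level-$0$ offset with independent uniform coefficients. For a set $S$ of agents, define

$$\mu_i(S)=\sum_{\{j,j'\}}\mathbb E\,\omega_0(x_i^0;\tilde x_j,\tilde x_{j'}),$$

where $j,j'\in S\setminus\{i\}$ are distinct and close to $i$. Let $S_0$ be the set of agents present at time $(n-3)T$, and put

$$S_{h+1}=\{i\in S_h:\mu_i(S_h)\ge B\}. \tag{10}$$

The *rank* of $i$ for window $n$ is the largest $h$ with $i\in S_h$. Its *rivals* are the other agents, still present, that are close to it and have at least its rank. An agent outside $S_0$ has no rivals.

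For each index $n$, each agent will have a *list* of $Q=6000(K+1)$ elements of $\Omega_0$. The lists of indices $n-1,n,n+1$ give it $Q^3$ *candidate* curves on window $n$.

A value $\xi\in\Omega_0$ is *blocked* for $(i,n)$ if, at some instant of window $n$, three curves of the following kinds are pairwise engaged:

- a curve of $i$ with middle coefficient $\xi$ and outer coefficients from its lists;
- one candidate of each of two distinct rivals.

Let $\mathcal B_{i,n}$ be the event that every entry of list $n$ of agent $i$ is blocked. Its probability is computed with all lists not yet chosen taken to have independent uniform entries.

**Rule 3 (level 0).** At time $(n-3)T$, do the following.

1. Compute and store the ranks for window $n$.
2. Color the $0$-clusters of the current window by their two grid indices modulo 30. Color by color, each cluster chooses its members' lists of index $n-1$. The choice must multiply the probability of each event $\mathcal B_{i,n'}$, $n-2\le n'\le n$, by at most $B^{K+1}$.
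3. Each agent takes the first unblocked entry of list $n-2$ as its level-$0$ coefficient of index $n-2$.

The coefficient chosen in step 3 starts to act at the current time, so the rule is causal.

**Proposition 3.** All ranks are at most $3K$, and Rule 3 always has a solution. No three present agents are pairwise engaged at any instant.

The proof is in Appendix D.

We say that $i$ is *passing* $j$ at an instant if they are engaged and $0<\dot x_i-\dot x_j\le U/2$.

**Rule 4 (lateral motion).** Let $\lambda_i(t)=1$ if $i$ is passing some agent at instant $t$. Let $\lambda_i(t)=0$ otherwise, including before $i$ joins. During $[t,t+1]$, move a variable $\ell_i$ from $\lambda_i(t-1)$ to $\lambda_i(t)$, from rest to rest, with acceleration $0$ or $\pm4$. Set

$$y_i(t)=\kappa\big(V+H+z_i(t)-z_i(t-1)\big)+\ell_i(t), \tag{11}$$

where $\kappa=0$ if $m=2$ and $\kappa=10/U$ if $m\ge3$.

**Theorem 1.** For every $\eta>0$ there is $C_\eta$ with the following property. In the model of Section II, if $m\ge2$ and $\Lambda\ge1$, there is a safe deterministic protocol with range

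$$r\le C_\eta\,\epsilon\,\Lambda^{3/2+\eta}.$$

It uses one exchange between neighbors per sampling time $3\sqrt{\epsilon/a}$. Each agent's longitudinal position and velocity stay within $r$ and $\sqrt{ar}$ of the nominal trajectory that it steers through Rule 1. Longitudinal speeds never exceed $V+\sqrt{ar}$.

*Proof.* Choose $K$ with $3/(4K+2)\le\eta$, and take the least admissible $B$. Then $U\lesssim\Lambda$, and (3) gives $r=U^{3/2+3/(4K+2)}$, as required. The bounds on deviation and speed follow from (4) and Proposition 1.

*Communication.* At each instant, every agent sends its state, plans, lists, ranks and request. Each decision in Rules 1, 2 and 4 concerns agents within distance $O(BR)$. A rank is determined by at most $3K+1$ steps of the closeness relation. Each of the 900 color steps in Rule 3 looks a further distance $O(R)$.

Hence all data behind an agent's decisions at one instant lie within distance $O(BR)\le r$. This includes the data behind the simultaneous decisions on which it relies. It can recompute those decisions after one exchange.

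*State and input constraints.* We have $|\ddot x_i|\le1$, $|\ddot y_i|\le\kappa+4\le5$ and $|\dot y_i|\le3=\sqrt{a\epsilon}$. Moreover $0\le y_i\le1+2\kappa(V+H)$. For $m=2$ the upper bound is $1\le w$. For $m\ge3$ it is at most $1+0.12m+20/B\le m-1\le w$. Thus (1) holds.

*Collision avoidance.* Suppose $|x_i-x_j|<1$ at a real time $t^*$. By (6), we may assume that $u:=\dot x_i(t^*)-\dot x_j(t^*)>H/10$. Throughout $[t^*-1,t^*]$,

$$\dot z_i-\dot z_j\ge u-H/50-1>0. \tag{12}$$

First let $u>U/4$. Then $m\ge3$, because $m=2$ gives $2(V+H)\le U/4$. By (12), the first terms of (11) differ by at least $\kappa U/5=2$. Hence $y_i-y_j\ge1$.

Now let $u\le U/4$. By Lemma 1 with $k=0$, both agents were present throughout $[t^*-2,t^*]$. On that interval their relative velocity lies in $[u-4,u+4]\subset(0,U/2]$, and

$$|x_i-x_j|\le1+2(u+4)\le4(u-4).$$

So $i$ is passing $j$ at both instants $\lfloor t^*\rfloor-1$ and $\lfloor t^*\rfloor$.

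If $j$ were passing a third agent at either instant, that agent would be engaged with $i$, by the triangle inequality. This contradicts Proposition 3. Therefore $\ell_i(t^*)=1$ and $\ell_j(t^*)=0$. Together with (11) and (12), this gives $y_i-y_j\ge1$. ∎

**Remark 1.** If $\Lambda\ge m^4$, the scenario may also choose the lateral entry position, with zero lateral speed. During the first $O(m)$ time units after an arrival, distances change by only $O(m(V+H))=O(R)$. The newcomer is therefore neither engaged with nor alongside anyone. It can use this time to blend its entry position into (11) by a slowly varying convex combination.

### C. Algorithm

**Algorithm 1** (executed by agent $i$ at each instant $t$)

1. Exchange data with the current neighbors.
2. If $H$ divides $t$, extend $z_i$ by Rule 1.
3. For $k=K,\dots,1$: if $T_k$ divides $t$, apply Rule 2.
4. If $T$ divides $t$, apply Rule 3.
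5. Apply Rule 4, and follow $(x_i,y_i)$ until $t+1$.

## IV. Optimality of the Range

**Theorem 2.** Consider the model of Section II.

(i) If $m=1$, then $V^2/a\le r^*\le V^2/a+\epsilon$.

(ii) If $m\ge2$ and $\Lambda\ge1$, then for every $\eta>0$,

$$\tfrac14\,\epsilon\Lambda^{3/2}\le r^*\le C_\eta\,\epsilon\Lambda^{3/2+\eta}.$$

Both lower bounds also hold for a centralized controller that knows the scenario in advance.

*Proof.* Use units with $a=\epsilon=1$.

(i) If $r<V^2$, let two agents join head-on, each with speed $V$, at a distance $s\in(r,V^2)$. Their signed gap is at most $s-2Vt+t^2$, which is negative at $t=V$. They must therefore come alongside, which is a collision because $w<1$.

Conversely, let $r=V^2+1$ and let every agent brake to rest as soon as it joins. After the later of two agents has joined, their gap decreases by at most $V^2$.

(ii) The upper bound is Theorem 1. For the lower bound, suppose $r<\Lambda^{3/2}/4$, and set $t^*=\sqrt\Lambda/2-1/4\ge\sqrt\Lambda/4$. At time $0$, let agents $j=0,\dots,2m$ join with

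$$x_j=-j\Lambda t^*,\qquad \dot x_j=j\Lambda\le V .$$

They are more than $r$ apart. For $j>i$ and any controls,

$$\big|x_j(t)-x_i(t)-(j-i)\Lambda(t-t^*)\big|\le t^2 .$$

At $t=t^*\pm1/4$ the right side is at most $\Lambda/4$. Hence every pair has equal longitudinal positions at some time within $1/4$ of $t^*$.

Since $w<m$, some pair has lateral distance less than $1/2$ at time $t^*$. By (1), this distance changes by at most $1/2$ within time $1/4$. That pair collides. ∎

**Remark 2.** For a fixed road, the exponent $3/2$ does not depend on the lateral speed limit. An agent that stays on the road has $|\dot y|\le\sqrt{2aw}$ in any case. Repeating the proof with the time tolerance $\delta=1/(4\sqrt{2m})$ and $t^*=\sqrt{\Lambda\delta}-\delta$ gives $r^*\ge c\,\epsilon\,m^{-1/4}\Lambda^{3/2}$, with an absolute constant $c>0$.

The gain over the braking distance disappears when dense platoons are admitted.

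**Proposition 4.** Let $d\ge1$. Suppose a row of any number of agents, with a common velocity in $[-V,V]$ and spacing $d\epsilon$, may join whenever it has no neighbor outside the row. Then safety requires

$$r\ge\frac{V^2}{450\,a\,m^2d^2},$$

provided that the right side is at least $\epsilon$. This holds even under centralized control.

*Proof.* Take $a=\epsilon=1$, $u=V/(15md)$ and $s=u^2/2\ge1$, and suppose $r<s$. For $0\le j\le\lceil14md\rceil$, let a row with velocity $ju$ fill $[-2js,-2js+s]$ at time $0$. These rows contain more than $14ms$ agents in total.

At time $2s/u$, each agent is within $2s^2/u^2=s$ of its coasting position. All agents therefore lie in $[-s,2s]\times[0,w]$. This rectangle is covered by at most $(6s+1)\,2m\le14ms$ squares of side $1/2$. Two agents share a square and collide. ∎

## V. Discussion and Limitations

### A. Comparison

| Approach | Setting | Range as $V\to\infty$ |
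|---|---|---|
| Safety envelopes [1] | nonlinear dynamics | at least order $V^2$ |
| R3R [3] | nonlinear dynamics, asynchronous | at least order $V^2$ |
| Contingency safe sets [4] | nonlinear dynamics, sensing only | at least order $V^2$ |
| Theorem 2(i) | double integrators, one lane | order $V^2$, optimal |
| Theorems 1 and 2(ii) | double integrators, fixed $m\ge2$, isolated arrivals | $V^{3/2+o(1)}$, optimal |
| Proposition 4 | double integrators, fixed road, platoon arrivals | order $V^2$ necessary |

The earlier schemes cover more general dynamics and environments. Our results show where their quadratic range is necessary and where it is not. On a multi-lane road with isolated arrivals, a range $r$ supports the speed $r^{2/3-o(1)}$, compared with order $r^{1/2}$ for plans that stop inside the range.

### B. Limitations

Theorem 1 is an asymptotic result and does not provide a practical controller. Its constants are very large, and Rules 2 and 3 involve exhaustive search, although the size of the search is independent of the fleet size. We have run no experiments.

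Agents of equal speed are kept a distance of order $R=r/B^2$ apart. Requested speed changes use the acceleration $a/18$ and are committed two periods ahead. We do not treat curved roads, fixed obstacles, disturbances, lost messages or uncooperative agents. It remains open whether the factor $\Lambda^\eta$ can be removed.

## VI. Conclusion

We determined the speed exponent of the communication range needed for anytime plug-and-play safety of double integrators that join a straight road in isolation. It is $2$ on one lane and $3/2$ on any fixed larger number of lanes. The obstruction is a group of at most $2m+1$ vehicles that must pass one another simultaneously. Contracts that limit exposure to unseen traffic show that arbitrarily large fleets have the same exponent.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* For $|s-t|\le cT_k$,

$$|\Delta z(s)|\le cBR+c^2BU_kT_k+c^2T_k^2/2\lesssim BR .$$

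By (4), the agents are neighbors at any such time $s$ at which both are present. By Assumption 1, the later of their two arrivals cannot be such a time. ∎

*Proposition 1.* The speed bound holds at period boundaries by construction, and $\dot z_i$ is affine between them. Holders of the two sites named in Rule 1 are neighbors of the requesting agent, by Lemma 1 with $k=K$.

We next show that sites remain distinct. By Lemma 1, a newcomer's first site is held by nobody else. The successor of $(X,Y)$ is the image of $(X-\sigma,Y+\sigma)$ under the bijection $(X,Y)\mapsto(X+2Y,Y)$. Suppose two agents at distinct sites had the same successor. They would use different values of $\sigma$, so one of them uses $\sigma\ne0$. The other uses $0$ or $-\sigma$, and thus holds one of the two sites that forbid that request.

Suppose (5) fails at time $t$. By Lemma 1, both agents joined before $t-3H$, so both move between sites during the current period. In site units, with $s\in[0,1]$ the elapsed fraction of the period, their relative position and velocity are

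$$G(s)=\Delta X+2s\Delta Y+s^2\Delta\sigma,\qquad W(s)=\Delta Y+s\Delta\sigma .$$

For some $s$, both have magnitude at most $1/4$. If $\Delta\sigma=0$, this forces $\Delta X=\Delta Y=0$, which is impossible.

Otherwise, $W^2-\Delta\sigma\,G$ is the constant integer $(\Delta Y)^2-\Delta\sigma\,\Delta X$. Its magnitude is below $1$, so it is zero. Since the sites are distinct at both ends of the period, $W(0)$ and $W(1)$ are nonzero integers. They have opposite signs because $|W|\le1/4$ in between. Hence $|\Delta\sigma|=2$ and $|\Delta Y|=1$, which gives $1=\pm2\Delta X$, a contradiction. ∎

### B. Auxiliary estimates

**Lemma 2.** Fix a window.

(i) The curves of two agents, with arbitrary offsets, are engaged at no more than 17 instants.

(ii) Let any two members of $F$ be engaged at no more than 17 instants. Suppose that at each instant, every interval of length $2\rho_k$ contains at most $D$ members. Then for every curve $g$ and every $f\in F$,

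$$\sum_{f'\ne f}\omega_k(g;f,f')\le1088\,D .$$

(iii) Let $k\ge1$, and let $o$ be a level-$k$ offset whose middle coefficient is uniform and whose other coefficients are fixed. For all $g$, $F$, $t$ and $c\in\mathbb R$,

$$\mathbb P\big(|g(t)+o(t)-c|\le\rho_{k-1}\big)\lesssim B^{-2}\,\mathbf 1\big[|g(t)-c|\le\rho_k\big],$$

$$\mathbb E\,M_{k-1}(g+o;F)\lesssim B^{-2}M_k(g;F).$$

*Proof.* (i) At an engagement, (6) gives $|\Delta\dot x|>H/10$. During the window, $\Delta\dot x$ changes by at most $2T\le2H/B$. It therefore keeps its sign, and its magnitude stays in some interval $[v,2v]$. Engagement requires $|\Delta x|\le8v$, which confines time to an interval of length 16.

(ii) Cut the window into blocks of length $b=\rho_k/U=B^{2k+2}$. This length divides $T$. If $f'$ is engaged with $f$ in a block, then at the first instant of the block

$$|f-f'|\le4U+(U+2b)b\le4\rho_k .$$

So at most $4D$ curves are engaged with $f$ in the block, giving at most $68D$ engagements.

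Let $q=g-f$, and let $E$ be the part of the window on which $|q|\le\rho_k$. Since $q$ is quadratic, $E$ consists of at most two intervals and $\int_E|\dot q|\le4\rho_k$. Only blocks that meet $E$ contribute.

At most 8 blocks meet $E$ without lying in it, and on these we bound the summand of (7) by $1$. On a block inside $E$ we have $\max|\dot q|\le b^{-1}\int|\dot q|+2b$ and $b\le T_k$. There the summand is at most

$$\rho_k^{-1}\int_{\rm block}|\dot q|+4T_k/U .$$

There are $TU/\rho_k$ blocks, so these last bounds sum to at most $4+4T/T_k\le8$. The total is at most $16\cdot68D$.

(iii) The first event confines the middle coefficient to an interval of length $4\rho_{k-1}$. Its probability is therefore $O(\rho_{k-1}/\rho_k)=O(B^{-2})$. It also implies $|g(t)-c|\le\rho_{k-1}+\theta\rho_k\le\rho_k$.

Apply this to each term of (7). Adding $o$ changes $u(t)$ by at most $\theta T_k$, and $1+\theta T_k+T_{k-1}\le T_k$. So the level-$(k-1)$ summand for $g+o$ is at most the level-$k$ summand for $g$. ∎

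**Lemma 3.**

(i) If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(Z\ge2\mathbb EZ+\gamma)\le\exp(-\gamma)$.

(ii) If $Z\ge0$ and $\mathbb EZ^2\le\mathbb EZ\,(\mathbb EZ+\delta)$, then $\min\{1,\mathbb EZ\}\le(2+\delta)\,\mathbb E\min\{1,Z\}$.

(iii) Attach independent variables to the vertices of a finite graph. Let $Z$ be a sum of nonnegative edge terms, each depending only on the variables at its two ends. Suppose the terms at any one vertex always sum to at most $\delta$. Then for integers $q\ge1$,

$$\mathbb EZ^{q+1}\le\mathbb EZ^{q}\,(\mathbb EZ+2q\delta).$$

*Proof.* (i) On $[0,1]$ we have $\exp(x)\le1+2x$, so $\mathbb E\exp(Z)\le\exp(2\mathbb EZ)$. Apply Markov's inequality.

(ii) Assume $\mathbb EZ>0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\min\{1,Z\}\ge\mathbb E\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(1+Z)]}\ge\frac{\mathbb EZ}{1+\delta+\mathbb EZ}.$$

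(iii) Expand $Z^q$ into products of $q$ edge terms. Each product involves at most $2q$ vertices. In the remaining factor $Z$, the edges meeting those vertices contribute at most $2q\delta$. The other edges are independent of the product. ∎

### C. Proof of Proposition 2

*Availability of plans.* Each offset of level $l\ge1$ is always committed at least $T_l$ ahead. Nominal trajectories are committed at least $2H$ ahead, and $3H$ ahead just after Rule 1 is applied. At time $(e-2)T_k$, a team therefore knows $x_i^k$ through epoch $e$ for all its members.

*Solvability.* By (5), a team has at most $128B^{K+1}$ members. As the coefficients vary, their curves $x_i^{k-1}$ on one window range over a set $\mathcal G$ of size $B^{O(1)}$. A test affects (9) only through its restriction to $\mathcal G$.

We claim that tests of cost $q$ have $B^{O(q)}$ distinct restrictions. This is clear for interval tests. A family $F$ of size $q$ is a point of $\mathbb R^{3q}$. Its test on $\mathcal G$ is determined by the signs, at the instants of the window, of

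$$\dot f-\dot f'-v,\qquad f-f'\pm4(\dot f-\dot f'),\qquad g-f\pm\rho_{k-1},\qquad \dot g-\dot f-v .$$

Here $f,f'\in F$, $g\in\mathcal G$, and $v$ is an integer with $|v|\le U$. These are $B^{O(1)}$ affine functions of $F$, since $q\le128B^K$. By the standard bound on the faces of a hyperplane arrangement [12], $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns. This proves the claim.

Draw the team's new coefficients independently and uniformly. The variables $\phi_i^{(s)}$ are then independent, take values in $[0,1]$, and have means $\phi_i^{(s-1)}$. By Lemma 3(i), a given inequality (9) of cost $q$ fails with probability at most $B^{-C_1q}$. There are $B^{O(1)}$ windows and sets $A'$. For large $C_1$, the failure probabilities sum to less than one.

*Induction on the level.* A $K$-cluster has at most 128 members, so it fulfills its contract. Assume that all $k$-clusters do, in all scenarios. Let $A$ be a $(k-1)$-cluster of a window in epoch $e$ of level $k$. If $|A|\le1$, there is nothing to prove.

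Otherwise, consider the agents whose planned states lie in the box of $A$. Let $A_1$ be those present at time $(e-2)T_k$, and $A_2$ those present at time $(e-1)T_k$. Lemma 1 gives $A\subseteq A_2\subseteq A_1$.

At these two times, the nominal states of these agents differ by at most $7BR$ in position and $2U_{k-1}$ in velocity. They therefore belong to $O(1)$ teams. Applying (9) to $A_2$ and then to $A_1$ gives, for every test,

$$\sum_{i\in A}\phi(x_i^{k-1})\le4\sum_{i\in A_1}\phi_i^{(0)}+O\big(L\,\mathrm{cost}(\phi)\big). \tag{13}$$

By the continuation argument, $A_1$ is a union of $B$ sets that fulfill the level-$k$ contract.

For an interval test, Lemma 2(iii) gives $\sum_{A_1}\phi_i^{(0)}\lesssim B^{-2}\cdot BL$. With (13), this proves (a).

For (b), let $F$ be $(k-1)$-sparse. We may assume $1\le|F|\le128B^K$, since otherwise (8) is trivial. Form $F'$ by keeping each member of $F$ independently with probability $1/B$, and let $Z_i=M_k(x_i^k;F')$. Then $\mathbb EZ_i=B^{-2}M_k(x_i^k;F)$. Jensen's inequality and Lemma 2(iii) give

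$$\phi_i^{(0)}\lesssim\min\{1,\mathbb EZ_i\}.$$

Each pair in $F$ has weight at most 17. By Lemma 2(ii), the pairs containing a given member have total weight $O(L^2B)$. Splitting $Z_i^2$ into equal, overlapping and disjoint pairs yields

$$\mathbb EZ_i^2\le\mathbb EZ_i\,\big(17+O(L^2)+\mathbb EZ_i\big).$$

Lemma 3(ii) now shows that

$$\phi_i^{(0)}\lesssim L^2\,\mathbb E\min\{1,Z_i\}. \tag{14}$$

For $l\ge k$, an interval of length $2\rho_l$ contains on average at most $3^{k-1}L^2B^{l-k}$ members of $F'$. By Lemma 3(i), it contains more than three times that bound with probability at most $\exp(-L^2)$. Only $B^{O(1)}$ instants, levels and intervals need checking. So $F'$ is $k$-sparse except with probability $B^{O(1)}\exp(-L^2)\le1/|A_1|$.

The level-$k$ contracts therefore give

$$\mathbb E\sum_{i\in A_1}\min\{1,Z_i\}\lesssim B\,L^{2(K-k)}\,\mathbb E|F'|+1\lesssim L^{2(K-k)}|F| .$$

The factor $B$ from merging the clusters has cancelled against the sampling rate. Combining this bound with (13) and (14) proves (8) at level $k-1$. ∎

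### D. Proof of Proposition 3

Fix a window $n$. At time $(n-3)T$ the curves $x_i^0$ on this window are committed, because $4T\le T_1$. By the continuation argument, Proposition 2 applies to the agents in $S_0$. The agents close to members of one $0$-cluster lie in at most 35 $0$-clusters.

*Step 1: actual traffic is sparse.* Take any agents from at most 35 $0$-clusters. Give each one curve, equal to $x_j^0$ plus an arbitrary level-$0$ offset. We claim that this family is $0$-sparse.

The bound on engagements is Lemma 2(i). For each $l$, the curve of $j$ is within $\rho_l$ of $x_j^l$, and the agents lie in at most $35B^l$ $l$-clusters. By contract (a), an interval of length $2\rho_l$ contains $O(LB^l)\le L^2B^l$ of the curves. This proves the claim. Lemma 2(ii) then bounds the total $\omega_0$-weight at any one member by $O(L^2)$.

*Step 2: ranks are bounded.* Let $s_h$ be the largest number of members of $S_h$ in one $0$-cluster. Fix a $0$-cluster $A$. From the members of $S_h$ in the 35 surrounding clusters, keep each independently with probability $B^{-1/2}$. Let $F$ consist of their independent random curves $\tilde x_j$. By Step 1, $F$ is always $0$-sparse.

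For $i\in A\cap S_{h+1}$, let $Z_i$ be the sum of $\omega_0(x_i^0;\tilde x_j,\tilde x_{j'})$ over the retained pairs that occur in $\mu_i(S_h)$. Then

$$Z_i\le M_0(x_i^0;F),\qquad \mathbb EZ_i=\mu_i(S_h)/B\ge1 .$$

Step 1 and Lemma 3(iii) give $\mathbb EZ_i^2\le\mathbb EZ_i\,(\mathbb EZ_i+O(L^2))$. By Lemma 3(ii), $\mathbb E\min\{1,Z_i\}\gtrsim L^{-2}$. Summing over $i$ and using (8),

$$|A\cap S_{h+1}|\lesssim L^{2K+2}\,\mathbb E|F|\lesssim L^{2K+2}B^{-1/2}s_h .$$

Thus $s_{h+1}\le B^{-1/3}s_h$. Since $s_0\le128B^K$, the set $S_{3K+1}$ is empty.

*Step 3: the events are unlikely.* When $\mathcal B_{i,n}$ is first defined, none of the lists on which it depends has been chosen. Let $Z$ be the sum of $\omega_0(x_i^0;f,f')$ over all pairs of distinct rivals and all their candidates $f,f'$.

If $i$ has rank $h$, then $\mathbb EZ=Q^6\mu_i(S_h)<Q^6B$. By Step 1, applied to each pair of candidate indices, the terms involving one rival sum to $O(L^2)$. Since $Q$ depends only on $K$, Lemma 3(iii) gives $\mathbb EZ^Q\lesssim B^Q$.

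Condition on all lists except list $n$ of agent $i$. Fix outer coefficients for $i$, candidates $f,f'$ of distinct rivals, and an instant $t$. Suppose some middle coefficient $\xi$ makes the three curves pairwise engaged at $t$. Then $f$ and $f'$ are within $4U+\theta\rho_0\le\rho_0$ of $x_i^0$, so $t$ occurs in the sum (7) for $g=x_i^0$.

Consider whichever of $f,f'$ attains the minimum $u(t)$. Engagement with it puts the curve of $i$ within $4\min\{U,u(t)+T\}$ of it. This confines $\xi$ to an interval of length $16\min\{U,u(t)+T\}$.

Since $|\Omega_0|\ge\theta B^2U$, summing over all choices shows that a fraction $O(B^{-2}Z)$ of $\Omega_0$ is blocked. The $Q$ entries of list $n$ are independent, so

$$\mathbb P(\mathcal B_{i,n})\lesssim B^{-2Q}\,\mathbb EZ^Q\lesssim B^{-Q}. \tag{15}$$

*Step 4: the lists can be chosen.* Consider one of the three times at which lists for $\mathcal B_{i,n}$ are chosen. Every agent involved has a nominal position within $12R$, and a nominal velocity within $3U$, of those of $i$. The event therefore involves at most one cluster of each color. Each cluster is involved in $O(B^K)$ pending events.

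Suppose a cluster draws its lists at random. By Markov's inequality, the probability of a given event grows by more than the factor $B^{K+1}$ with probability at most $B^{-K-1}$. A union bound shows that an admissible choice exists. Clusters of one color affect different events, so they can choose simultaneously. Departures only remove rivals, which cannot increase any probability.

Each event is affected by at most $3\cdot900$ choices. By (15), its final probability is $O(B^{2700(K+1)-Q})<1$. At that point all its lists are fixed, so the event does not occur. Every agent thus has an unblocked entry.

*Step 5: there are no triples.* Suppose three present agents are pairwise engaged at an instant of window $n$. They are pairwise close, so by Lemma 1 they all belong to $S_0$. Let $i$ have the least rank among them. The other two are rivals of $i$, and all three follow candidate curves. The middle coefficient chosen by $i$ is then blocked, contrary to Rule 3. ∎
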